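# Asymptotic efficiency of the bias-corrected Gaussian kernel SVM in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the optimal scale parameter of the bias-corrected support vector machine with the Gaussian kernel (BC-GSVM) in high-dimension, low-sample-size settings. We evaluate its error rates, from constant errors to exponentially small ones. We also give a lower bound for all classifiers that see a new observation through its distances to the training data. For Gaussian populations with proportional or nearly proportional covariance matrices, the two results meet at a scale given by a closed formula. With this scale, the BC-GSVM attains the limiting error and the error exponent of the best distance-based classifier, even one that knows the populations. Over Gaussian populations with arbitrary well-conditioned covariance matrices, it is asymptotically minimax among all classifiers. The optimal scale is of smaller order than the dimension, and its kernel matrix is almost the identity.

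**Keywords** Asymptotic efficiency · Error exponent · HDLSS · Imbalanced data · Scale parameter

## 1 Introduction

High-dimensional data often come with few observations. We study two-class discrimination for such high-dimension, low-sample-size (HDLSS) data. For $i=1,2$, let $\Pi_i$ be a $d$-variate population with mean $\mu_i$ and covariance matrix $\Sigma_i$, both unknown. We draw $n_i\ge2$ training observations from $\Pi_i$ and wish to classify a new observation $x_0$. All observations are independent. Put $N=n_1+n_2$ and $n=n_1n_2/N$. Let $e(i)$ be the probability of misclassification when $x_0\in\Pi_i$, and let $\bar e=\{e(1)+e(2)\}/2$. Limits are taken as $d\to\infty$, and $n$ may diverge arbitrarily slowly.

Hall et al. (2005), Chan and Hall (2009) and Nakayama et al. (2017) studied the consistency and bias of the linear support vector machine (SVM) for HDLSS data. Nakayama (2026a, b) treated spiked models and outliers. Aoshima and Yata (2014, 2015) studied centroid-type and geometric classifiers. Hall and Pham (2010) proved that a scale-adjusted centroid rule detects location differences at the minimax rate, and reported the same rate for the SVM when the sample sizes grow slowly.

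Nakayama et al. (2020) introduced the BC-GSVM, whose kernel is $\exp(-\|x-x'\|^2/\gamma)$. They showed that it uses the difference of the traces $\operatorname{tr}(\Sigma_i)$ as well as that of the means, and that its performance depends strongly on $\gamma$. They chose $\gamma$ by minimizing a bound on a remainder term. This leaves two questions open: which $\gamma$ minimizes the error, and how good is the resulting classifier?

Liao and Couillet (2019), building on El Karoui (2010) and Couillet and Benaych-Georges (2016), obtained the limiting error of the least squares SVM when $N\asymp d$ and $\gamma\asymp d$. We use a second-order expansion of the kernel as they do, and our formulas (6) have the same form as theirs. However, for HDLSS data the optimal scale lies outside their range.

We describe our answer in a simple case. Let $W=\max_i\operatorname{tr}(\Sigma_i^2)$ and

$$\rho^2=\rho_1^2+\rho_2^2,\qquad \rho_1=\frac{\sqrt n\,\|\mu_1-\mu_2\|^2}{\sqrt W},\qquad \rho_2=\frac{|\operatorname{tr}(\Sigma_1)-\operatorname{tr}(\Sigma_2)|}{\sqrt{2W}}.\tag{1}$$

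Suppose that the populations are Gaussian, that $\Sigma_2$ is a multiple of $\Sigma_1$, and that all eigenvalues are bounded away from $0$ and $\infty$. Let $n_1\asymp n_2\to\infty$ and $N(1+\rho^2)\log^2N=o(d)$. We give an explicit statistic $\hat\gamma$ with which the BC-GSVM satisfies

$$\log\bar e\ \sim\ \log\bar e_{\rm opt}\ \sim\ \log\Phi(-\rho/2).\tag{2}$$

Here $\Phi$ is the standard normal distribution function, and $\bar e_{\rm opt}$ is the least error of any distance-based classifier. When $\rho_1\asymp\rho_2$, the optimal scale is $n\|\mu_1-\mu_2\|^2$. It has order $\sqrt{nd}$ at the classification boundary, whereas the median heuristic has order $d$.

In Sect. 2, we evaluate the error rates of the BC-GSVM. In Sect. 3, we give the lower bound. In Sect. 4, we define $\hat\gamma$, establish (2) and compare $\hat\gamma$ with earlier choices. The proofs are in Sect. 5.

## 2 BC-GSVM in HDLSS settings

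### 2.1 Setup

Write the training data as $x_1,\dots,x_N$, and let $I_i$ index those from $\Pi_i$. Put $k_{jl}=\exp(-\|x_j-x_l\|^2/\gamma)$ for $0\le j,l\le N$, and $K=(k_{jl})_{1\le j,l\le N}$. With $\phi$ the feature map, the hard-margin SVM is the function $\hat y(x)=\langle w,\phi(x)\rangle+b$ that minimizes $\|w\|$ subject to $(-1)^i\hat y(x_j)\ge1$ for $j\in I_i$, $i=1,2$.

Let $a_i\in\mathbb R^N$ have entries $1/n_i$ on $I_i$ and $0$ elsewhere, and put $a=a_2-a_1$. For a symmetric array $f=(f_{jl})$, let $U_i(f)$ be the average of $f_{jl}$ over distinct $j,l\in I_i$. The BC-GSVM of Nakayama et al. (2020) is

$$\hat y_{BC}(x_0)=\hat y(x_0)-\frac{\hat\delta}{\hat\Delta_*},\qquad \hat\delta=\frac{1-U_1(k)}{n_1}-\frac{1-U_2(k)}{n_2},\qquad \hat\Delta_*=a^TKa.\tag{3}$$

It chooses $\Pi_1$ exactly when $\hat y_{BC}(x_0)<0$. If the rule is undefined for a sample, any decision may be made.

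We use the notation

$$\mu=\mu_2-\mu_1,\quad\Delta=\|\mu\|^2,\quad\tau_i=\operatorname{tr}(\Sigma_i),\quad\tau=\min_i\tau_i,\quad D=\tau_2-\tau_1,$$

$$W_{ii'}=\operatorname{tr}(\Sigma_i\Sigma_{i'}),\quad F=\|\Sigma_1-\Sigma_2\|_F^2,\quad\lambda=\max_i\lambda_{\max}(\Sigma_i),\quad r=W/\lambda^2,$$

and $V_i=\operatorname{Var}(\|x-\mu_i\|^2)$ for $x\in\Pi_i$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letters $c,C$ denote positive constants. We make two assumptions.

**(A-i)** An observation from $\Pi_i$ has the form $\mu_i+\Gamma_iz$ with $\Gamma_i\Gamma_i^T=\Sigma_i$. The components $z_k$ are independent, with mean $0$ and variance $1$. Uniformly in $k$ and $d$, their sub-Gaussian norms are bounded and $\operatorname{Var}(z_k^2)\ge c$.

**(A-ii)** $n\to\infty$, $\ n\log^2N=o(r)$, $\ \min_{i,i'}W_{ii'}\ge cW$ and $\Delta=O(\tau)$.

Note that $r\asymp d$ when the eigenvalues are bounded away from $0$ and $\infty$. Since $n\asymp\min(n_1,n_2)$, extremely imbalanced data are allowed. The assumptions imply

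$$V_i\asymp W\quad\text{and}\quad\tau\ge cW/\lambda=c\sqrt{rW}=cr\lambda.\tag{4}$$

### 2.2 Reduction to kernel averages

For a symmetric array $f$, let

$$\mathcal L(f)=\frac1{n_2}\sum_{j\in I_2}f_{0j}-\frac1{n_1}\sum_{j\in I_1}f_{0j}-\frac{U_2(f)-U_1(f)}2,\qquad T=\mathcal L(k).\tag{5}$$

Put $\kappa_{ii'}=\exp\{-(\tau_i+\tau_{i'}+\|\mu_i-\mu_{i'}\|^2)/\gamma\}$ and $\psi=\exp(-2\tau/\gamma)$, so that $\kappa_{ii'}\le\psi$. For $j\ne l$ with $x_j\in\Pi_i$ and $x_l\in\Pi_{i'}$, let $R_{jl}=k_{jl}-\kappa_{ii'}$. Let $R_{jj}=0$ and $R_{\max}=\max_{0\le j<l\le N}|R_{jl}|$. We have the following deterministic result.

**Lemma 1** *If $NR_{\max}\le(1-\psi)/10$, every training observation is a support vector, and there is $\Delta_\circ>0$ such that*

$$\max\Big\{\Big|\frac{\Delta_\circ}2\hat y(x_0)-T-\frac{\hat\delta}2\Big|,\ \Big|\frac{\Delta_\circ}2\hat y_{BC}(x_0)-T\Big|\Big\}\le\frac{20NR_{\max}^2}{1-\psi}.$$

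The first conclusion is the data piling of Ahn and Marron (2010). Keerthi and Lin (2003) and Paccolat et al. (2020) studied nearly diagonal kernel matrices in fixed dimension, where the SVM degenerates. The point of Lemma 1 is that its bound is quadratic in $R_{\max}$. Hence the correction (3) recovers $T$ even when $T$ is exponentially smaller than the bias.

### 2.3 Asymptotic error rates

We call a sequence $h\ge1$ a *level* if $nh^2\log^2N=o(r)$ and either $h=1$ or both populations are Gaussian. A sequence of events $A$ is *negligible* if $P(A)^{1/h^2}\to0$. A random scale $\tilde\gamma$ *tracks* a nonrandom $\gamma$ if, for some $\varepsilon_d\to0$, the event $|\tilde\gamma/\gamma-1|>\varepsilon_d$ is negligible. Consider the following conditions.

**(C-i)** $\Delta+|D|+h\sqrt W=o(\gamma)$, and either $n^{1/4}h\sqrt W=o(\gamma)$ or $h^2W=O(D^2+F)$.

**(C-ii)** Either $\gamma\le\tau/\log N$ or $N^4h^2=o(r)$.

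Let

$$m=\Delta+\frac{D^2+2F}{2\gamma},\qquad\sigma_i^2=\frac{4W_{i1}}{n_1}+\frac{4W_{i2}}{n_2}+\frac{D^2V_i}{\gamma^2},\qquad\beta_i=\frac m{\sigma_i}.\tag{6}$$

**Theorem 1** *Let $h$ be a level. Assume (A-i), (A-ii), (C-i) and (C-ii). For the BC-GSVM with any scale that tracks $\gamma$, it holds for $i=1,2$ that*

1. *$\log e(i)=\log\Phi(-\beta_i)+o(h^2)$ if $\beta_i=O(h)$;*
2. *$h^{-2}\log e(i)\to-\infty$ if $\beta_i/h\to\infty$.*

With $h=1$, this gives $e(i)=\Phi(-\beta_i)+o(1)$ without normality. Larger levels give the error exponent.

## 3 Lower bound for distance-based classifiers

We call a possibly randomized classifier *distance-based* if it depends on $x_0$ only through $\|x_0-x_j\|$, $j=1,\dots,N$. It may depend in any way on the training data and on the true parameters. The class contains every SVM whose kernel is a function of the Euclidean distance, however it is tuned. It also contains the linear SVM, nearest neighbor rules, and centroid and geometric classifiers. Let $\bar e_{\rm opt}$ be the infimum of $\bar e$ over this class. We consider the following conditions.

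**(C-iii)** $n\rho^2\log^2N=o(r)$.

**(C-iv)** $N^2=o(nr)$ and $\{1+N/(1+\rho^2)\}F=o(W)$.

The first part of (C-iv) follows from (A-ii) when $n_1\asymp n_2$. If $\Sigma_2$ is a multiple of $\Sigma_1$, then $F=D^2W_{11}/\tau_1^2=O(\rho^2W/r)$. In that case the second part follows from the first and (C-iii).

**Theorem 2** *For Gaussian populations satisfying (A-ii), (C-iii) and (C-iv),*

$$\log\bar e_{\rm opt}\ge\{1+o(1)\}\log\Phi(-\rho/2).$$

The bound holds for each given sequence of populations, and not only in the worst case. We call a distance-based classifier *efficient* if $\log\bar e\sim\log\bar e_{\rm opt}$. For bounded $\rho$ in Theorem 2, this means that $\bar e-\bar e_{\rm opt}\to0$.

## 4 The optimal scale parameter

### 4.1 Behavior of the error rates in $\gamma$

For Gaussian populations, $W_{ii'}\le W$ and $V_i\le2W$. Put $\nu=\gamma/\sqrt{nW}$. Then (6) gives $\beta_i\ge\beta_0$, where

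$$2\beta_0=\frac{\rho_1\nu+\rho_2^2}{(\nu^2+\rho_2^2)^{1/2}},\qquad\text{so that}\qquad4\beta_0^2=\rho^2-\frac{\rho_2^2(\nu-\rho_1)^2}{\nu^2+\rho_2^2}.\tag{7}$$

Under (A-i) alone we still have $\beta_i\ge c\beta_0$. The loss in (7) vanishes at $\nu=\rho_1$, that is, at $\gamma=n\Delta$. The linear term of the kernel yields a centroid statistic, and its quadratic term yields a statistic of the radius of $x_0$. The scale $n\Delta$ gives them the same relative weights as the likelihood ratio does.

### 4.2 Choice of $\gamma$ and efficiency

Let $\bar x_i$ be the sample mean of class $i$, and $\hat\tau_i$ the trace of its unbiased sample covariance matrix. Put $\hat\Delta=\|\bar x_1-\bar x_2\|^2-\hat\tau_1/n_1-\hat\tau_2/n_2$. We propose

$$\hat\gamma=\min\Big[\max\big\{n\hat\Delta,\ n^{1/3}|\hat\tau_1-\hat\tau_2|\big\},\ \frac{\min(\hat\tau_1,\hat\tau_2)}{\log N}\Big].\tag{8}$$

The main term is $n\hat\Delta$. The other two terms handle nearly equal means and very strong signals.

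**Theorem 3** *Assume (A-i) and (A-ii), and consider the BC-GSVM with $\hat\gamma$.*

1. *If $\rho\to\infty$, then $e(i)\to0$ for $i=1,2$.*
2. *Let the populations be Gaussian. Let $\rho\ge\rho_0$, where $\liminf\rho_0>0$ and $n\rho_0^2\log^2N=o(r)$. Then*

$$\log e(i)\le\{1+o(1)\}\log\Phi(-\rho_0/2),\qquad i=1,2.\tag{9}$$

The consistency condition of Nakayama et al. (2020, Corollary 5) requires $(\Delta+|D|)/\sqrt{NW}\to\infty$. Theorem 3 needs only $(\sqrt n\Delta+|D|)/\sqrt W\to\infty$. Combining Theorems 2 and 3, we obtain the main result.

**Theorem 4** *For Gaussian populations satisfying (A-ii), (C-iii) and (C-iv), the BC-GSVM with $\hat\gamma$ is efficient, and (2) holds.*

Next, we drop the condition on $F$ and compare with all classifiers. Fix $C_0>1$. Let $\Theta$ be the set of Gaussian pairs with all covariance eigenvalues in $[1/C_0,C_0]$, $\Delta\le C_0d$ and $\rho\ge\rho_0$.

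**Corollary 1** *Suppose that $n\to\infty$, $\liminf\rho_0>0$, $n\rho_0^2\log^2N=o(d)$ and $N^2=o(nd)$. Let $\bar e_{BC}$ be the average error of the BC-GSVM with $\hat\gamma$. Then, with the infimum taken over all classifiers,*

$$\log\sup_\Theta\bar e_{BC}\ \sim\ \log\inf\sup_\Theta\bar e\ \sim\ \log\Phi(-\rho_0/2).$$

### 4.3 Comparison with other choices

We first show that the constant in $n\Delta$ cannot be changed.

**Proposition 1** *In Theorem 4, assume also that $\liminf\rho>0$, $\rho_1\asymp\rho_2$ and $N^4\rho^2=o(r)$. Let $\gamma$ be nonrandom with $\rho\sqrt W=o(\gamma)$. The BC-GSVM with $\gamma$ is efficient if and only if $\gamma/(n\Delta)\to1$.*

Earlier choices can miss a detectable difference altogether. Let $\hat\gamma_0$ be the scale in Eq. (35) of Nakayama et al. (2020), and $\hat\gamma_{\rm med}$ the median squared distance between training observations.

**Proposition 2** *Assume (A-i), with eigenvalues bounded away from $0$ and $\infty$. Let $n\to\infty$, $N^4=o(d)$, $\mu_1=\mu_2$, $d^{1/2}=o(|D|)$ and $|D|=o\{(d/n)^{3/4}\}$. Then the BC-GSVM has $e(i)\to0$ with $\hat\gamma$, but $e(i)\to1/2$ with $\hat\gamma_0$ or $\hat\gamma_{\rm med}$.*

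Finally, we consider the role of the bias correction.

**Proposition 3** *For Gaussian populations, assume (A-ii), (C-iii) and $\liminf\rho>0$. Consider the uncorrected SVM with $\hat\gamma$. If $n_1=n_2$, it satisfies (9) with $\rho_0=\rho$, so it is efficient under (C-iv). If $n_1<n_2$, then $e(1)\to1$.*

Thus an imbalance of one observation ruins the ordinary SVM at the optimal scale.

**Remark 1** At $\hat\gamma$, the two terms of $\hat y_{BC}$ may nearly cancel. In computation one may use the sign of $T$, to which the proofs for the BC-GSVM apply unchanged.

**Remark 2** We do not claim efficiency for fixed $n$, strongly spiked covariance matrices or non-Gaussian populations. The results are asymptotic, and finite-sample performance is not examined here.

## 5 Appendix: proofs

### 5.1 Proof of Lemma 1

Let $\eta=1-\psi$ and $R=(R_{jl})_{1\le j,l\le N}$. Let $H$ be the projection that centers a vector within each class. Let $\Lambda$ be diagonal with entries $\eta_i=1-\kappa_{ii}\ge\eta$ on $I_i$. Then $K=K_0+R$, where $K_0-\Lambda$ is constant on each block $I_i\times I_{i'}$. Hence $HK_0a_i=0$, and $K_0q=\Lambda q$ for $q$ in the range of $H$.

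For every vector $v$,

$$\|\Lambda^{-1}HRv\|_\infty\le2R_{\max}\|v\|_1/\eta\le\|v\|_1/(5N).$$

Thus $q\mapsto-\Lambda^{-1}HR(a+q)$ is an $\ell_1$-contraction on the range of $H$. Since $\|a\|_1=2$, its fixed point satisfies $\|q\|_1\le1/2$ and

$$\|q\|_\infty\le5R_{\max}/\eta\le1/(2N).$$

Therefore $a+q$ has the same signs as $a$, and $\|a+q\|_1=2$. Also $HK(a+q)=0$, so $K(a+q)$ is constant on each class.

Let $\Delta_*=a^TK_0a$ and $\Delta_\circ=a^TK(a+q)$. Since $\kappa_{11}+\kappa_{22}\ge2\kappa_{12}$,

$$\Delta_*\ge\eta_1/n_1+\eta_2/n_2\ge4\eta/N\ge40R_{\max}.$$

Both $\Delta_\circ$ and $\hat\Delta_*$ are within $4R_{\max}$ of $\Delta_*$. Hence $\Delta_\circ>0$ and $|\hat\delta|\le\Delta_*+R_{\max}\le2\hat\Delta_*$.

Put $\bar a=(a_1+a_2)/2$, and let $k(x)$ be the vector of kernel values between $x$ and the training data. The function

$$(2/\Delta_\circ)(a+q)^T\{k(x)-K\bar a\}$$

equals $(-1)^i$ at each training observation of class $i$. Its coefficients have the signs of the labels and sum to zero. It thus satisfies the Karush–Kuhn–Tucker conditions with positive multipliers, so it equals $\hat y(x)$.

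From $a_i^TKa_i=U_i(k)+\{1-U_i(k)\}/n_i$, we have $a^T\{k(x_0)-K\bar a\}=T+\hat\delta/2$. Since $q$ sums to zero on each class,

$$|q^T\{k(x_0)-K\bar a\}|\le2R_{\max}\|q\|_1,\qquad|\Delta_\circ-\hat\Delta_*|=|a^TRq|\le2R_{\max}\|q\|_1.$$

Both claims follow from $\|q\|_1\le5NR_{\max}/\eta$ and $|\hat\delta|\le2\hat\Delta_*$. □

### 5.2 Moment bounds

We assume (A-i) and (A-ii) and fix a level $h$. Write $Z=O_h(b)$ if $\|Z\|_{L^{qh^2}}=O(b)$ for every fixed $q\ge1$, and define $o_h(b)$ likewise. These orders multiply by Hölder's inequality. By Markov's inequality, if $Z=o_h(b)$, then $|Z|>\varepsilon_db$ is negligible for some $\varepsilon_d\to0$.

Let $z$ have independent, standardized and uniformly sub-Gaussian components. Integrating the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1) and the sub-Gaussian tail bound gives, for $p\ge1$,

$$\|z^TAz-\operatorname{tr}A+b^Tz\|_{L^p}\le C\{\sqrt p\,(\|A\|_F+\|b\|)+p\|A\|\}.\tag{10}$$

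Let $v_j=x_j-E(x_j)$, $\xi_j=\|v_j\|^2-E\|v_j\|^2$ and $g_{jl}=v_j^Tv_l$ for $j\neq l$. A bar with subscript $i$ denotes an average over $I_i$. By (10), the $L^p$ norms of $\xi_j$ and $g_{jl}$ are at most $C\sqrt{pW}$ for $p\le r$. Since $h^2=o(r)$, (10) also gives

$$\begin{gathered}\bar\xi_i,\ v_0^T\bar v_i=O_h(h\sqrt{W/n}),\qquad U_i(g),\ \bar v_1^T\bar v_2=O_h(h\sqrt W/n),\\ \mu^Tv_j,\ \sqrt n\,\mu^T\bar v_i=O_h(h\sqrt{\lambda\Delta}).\end{gathered}\tag{11}$$

Put $t=1/\gamma$, $\omega=(W+\lambda\Delta)^{1/2}$ and $u_{jl}=\|x_j-x_l\|^2-E\|x_j-x_l\|^2$. By (4), $\omega/\tau=O(r^{-1/2})$. Expanding the exponential and using (10), we have

$$\|e^{2t|u_{jl}|}\|_{L^p}\le\sum_{k\ge0}\{Ct(\sqrt p\,\omega+p\lambda)\}^k.$$

Hence, if $th\omega\to0$, then uniformly in $j,l$,

$$u_{jl}=O_h(h\omega)\quad\text{and}\quad e^{2t|u_{jl}|}=O_h(1).\tag{12}$$

Finally, let $p$ be even, and let $Z_1,\dots,Z_k$ be i.i.d. with $\|Z_1\|_{L^q}\le Bq$ for $1\le q\le p$. Then

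$$\Big\|k^{-1}\sum_j(Z_j-EZ_j)\Big\|_{L^p}\le CBp/\sqrt k.\tag{13}$$

Indeed, after symmetrization, the expansion of the $p$th moment contains only even moments of order at most $p$. These are dominated by the moments of $CB$ times a standard Laplace variable. A sum of $k$ independent Laplace variables has $L^p$ norm at most $Cp\sqrt k$.

### 5.3 Three lemmas

In Lemmas 2 and 3, the quantities $k,\kappa_{ii'},\psi,R$ and $T$ are evaluated at the scale $1/t'$. "Uniformly" means that the supremum over $t'$ has the stated order. Let $\mathcal T=[7t/8,2t]$ in the first case of (C-ii), and $\mathcal T=(0,2t]$ in the second.

**Lemma 2** *Assume $th\omega\to0$ and (C-ii). Uniformly in $t'\in\mathcal T$,*

$$\frac{NR_{\max}}{1-\psi}=o_h(1),\qquad\frac{NR_{\max}^2}{t'\psi(1-\psi)}=o_h\Big(\frac{h\omega}{\sqrt N}\Big),\qquad\frac{\mathcal L(R)}\psi=o_h(1).$$

*Proof* We have $|R_{jl}|\le t'\psi M_{jl}$, where $M_{jl}=|u_{jl}|e^{2t|u_{jl}|}=O_h(h\omega)$. The absolute coefficients of $\mathcal L$ sum to $3$, which gives the last claim.

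Let $M=\max M_{jl}$. There are at most $N^2$ pairs, so moments of order at least $16$ give $M=O_h(N^{1/8}h\omega)$. Put

$$\vartheta=\sup_{t'\in\mathcal T}\frac{t'\psi}{1-\psi}=\sup_{t'\in\mathcal T}\frac{t'}{e^{2t'\tau}-1}.$$

In the first case of (C-ii), $\vartheta\le CtN^{-7/4}$. In the second, $\vartheta\le1/(2\tau)$. In both cases $N^{7/4}h\omega\vartheta\to0$. The first two quantities in the lemma are bounded by $NM\vartheta$ and $NM^2\vartheta$, which proves the result. □

**Lemma 3** *Assume (C-i), let $x_0\in\Pi_2$, and put $s=m+h\sigma_2$. Uniformly in $0<t'\le2t$,*

$$\frac T{t'\kappa_{22}}=\Delta+2v_0^T(\bar v_2-\bar v_1)+t'\Big(\frac{D^2}2+F+D\xi_0\Big)+o_h(s).\tag{14}$$

*Proof* Note that $\sigma_2\asymp\sqrt W(n^{-1/2}+t|D|)$. Since $nh^2=o(r)$, we have $h^2\lambda=o(h\sqrt{W/n})$, and hence $h\sqrt{\lambda\Delta}=o(s)$. Put $\Omega=\Delta+|D|+h\sqrt W$. Then $h\omega=O(\Omega)$ and $t\Omega\to0$.

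Let $w_{jl}=\|x_j-x_l\|^2-2\tau_2=O_h(\Omega)$, so that $k_{jl}=\kappa_{22}e^{-t'w_{jl}}$. The functional $\mathcal L$ vanishes on every array of the form $f_j+f_l$, and in particular on constants. Taylor's theorem and (12) give

$$T/(t'\kappa_{22})=-\mathcal L(w)+t'\mathcal L(w^2)/2+O_h(t^2\Omega^3)$$

uniformly, where the square is entrywise. We have $t^2\Delta^3=o(\Delta)$ and $t^2|D|^3=o(tD^2)$. Either alternative in (C-i) gives $t^2h^3W^{3/2}=o(s)$. So the remainder is $o_h(s)$.

Let $\zeta_j=\xi_j-D\mathbf 1(j\in I_1)$. On the pairs occurring in (5),

$$w_{jl}=\zeta_j+\zeta_l-2g_{jl}+b_{jl},$$

where $b_{0j}=\Delta+2\mu^T(v_0-v_j)$ for $j\in I_1$, and $b_{jl}=0$ on the other pairs. By (11),

$$\begin{aligned}-\mathcal L(w)&=\Delta+2v_0^T(\bar v_2-\bar v_1)+2\mu^T(v_0-\bar v_1)+U_1(g)-U_2(g)\\&=\Delta+2v_0^T(\bar v_2-\bar v_1)+o_h(s).\end{aligned}$$

Since $b_{jl}=O_h(s)$, expanding the square gives

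$$\frac{\mathcal L(w^2)}2=\frac{D^2}2+D\xi_0-D\{\bar\xi_1+2v_0^T\bar v_1-2U_1(g)\}+\mathcal L(Z)+O_h(s\Omega),$$

where $Z_{jl}=\xi_j\xi_l-2(\xi_j+\xi_l)g_{jl}+2g_{jl}^2$. After multiplication by $t'$, the third and last terms are $o_h(s)$. As $th^2W/\sqrt n=o(s)$, it remains to prove

$$\mathcal L(Z)=F+O_h(h^2W/\sqrt n).\tag{15}$$

For distinct $j,l\in I_i$, we have $EZ_{jl}=2W_{ii}$ and $\|Z_{jl}\|_{L^q}\le CqW$ for $q\le r/2$. The statistic $U_i(Z)$ is an average, over permutations, of means over $\lfloor n_i/2\rfloor$ disjoint pairs (Hoeffding 1963). Thus (13) gives $U_i(Z)=2W_{ii}+O_h(h^2W/\sqrt n)$.

Next, write $Z_{0j}=\xi_0(\xi_j-2g_{0j})+2g_{0j}(g_{0j}-\xi_j)$ for $j\in I_i$. By (11), the first terms have average $O_h(h^2W/\sqrt n)$. Given $v_0$, the second terms are i.i.d., and (13) applies with $B=C(W+v_0^T\Sigma_iv_0)$. Their conditional mean is $2v_0^T\Sigma_iv_0-2v_0^TE(\xi_jv_j)$. The Cauchy–Schwarz inequality gives $\|E(\xi_jv_j)\|^2\le\lambda V_i$. Hence, by (10),

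$$v_0^T\Sigma_iv_0-W_{2i}=O_h(h\lambda\sqrt W),\qquad v_0^TE(\xi_jv_j)=O_h(h\lambda\sqrt W).$$

Here $h\lambda\sqrt W=hW/\sqrt r=o(W/\sqrt n)$. So $B=O_h(W)$, and the average of $Z_{0j}$ over $I_i$ is $2W_{2i}+O_h(h^2W/\sqrt n)$. Since $2W_{22}-2W_{12}-(W_{22}-W_{11})=F$, we obtain (15). □

**Lemma 4** *Let $z$ be standard Gaussian, and let $Q=z^TAz-\operatorname{tr}A+b^Tz$ have variance $1$, with $A$ symmetric. Assume $\liminf\|A\|_F>0$ and $h\|A\|\to0$. Let $f$ be the density of $Q$ and $\varphi=\Phi'$. For every fixed $M$,*

$$\sup_{|y|\le Mh}\big|\log\{f(y)/\varphi(y)\}\big|=o(h^2).$$

*Consequently, $\log P(Q\le y)=\log\Phi(y)+o(h^2)$ for $y=O(h)$.*

*Proof* We use the standard method of exponential tilting. After a rotation, $A$ is diagonal with entries $\alpha_k$. The cumulant generating function $\Psi$ of $Q$ satisfies

$$\Psi''(\theta)=\sum_k\Big\{\frac{2\alpha_k^2}{(1-2\theta\alpha_k)^2}+\frac{b_k^2}{(1-2\theta\alpha_k)^3}\Big\}\to1$$

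uniformly for complex $\theta=O(h)$. For any sequence $y=O(h)$, there is therefore a real $\theta=y+o(h)$ with $\Psi'(\theta)=y$, and $\Psi(\theta)-\theta y=-y^2/2+o(h^2)$.

Let $\chi(u)=\exp\{\Psi(\theta+\mathrm iu)-\Psi(\theta)-\mathrm iuy\}$ be the characteristic function of $Q-y$ under the tilted law. Then $\chi(u)\to e^{-u^2/2}$ pointwise. Put $\alpha_k'=\alpha_k/(1-2\theta\alpha_k)$ and $S=\sum_k\alpha_k'^2$. Eventually $S\ge c$ and $\max_k\alpha_k'^2\le S/4$. The tilted coordinates are independent Gaussians, so concavity of the logarithm gives

$$|\chi(u)|\le\prod_k(1+4u^2\alpha_k'^2)^{-1/4}\le(1+Su^2)^{-1}.$$

Fourier inversion and dominated convergence now yield

$$f(y)=e^{\Psi(\theta)-\theta y}\frac1{2\pi}\int\chi(u)\,du=\varphi(y)e^{o(h^2)}.$$

For the last claim, integrate this estimate, use $P(|Q|>Mh)\le(C/M)^{h^2}$ from (10), and let $M\to\infty$. □

### 5.4 Proof of Theorem 1

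By symmetry, let $x_0\in\Pi_2$. Under (C-i), $th\omega\to0$, $h\omega/\sqrt N=O(s)$, and $\psi/\kappa_{22}\to1$ uniformly for $t'\le2t$. By Lemmas 1 and 2, outside a negligible event, (14) holds uniformly in $t'\in\mathcal T$ with $T$ replaced by $\Delta_\circ\hat y_{BC}(x_0)/2$.

Take $t'=1/\tilde\gamma$. By tracking, replacing $t'$ with $t$ on the right of (14) costs $o_h(s)$ outside a negligible event. Thus, for every $\varepsilon>0$, outside a negligible event, a positive multiple of $\hat y_{BC}(x_0)$ lies within $\varepsilon s$ of $m+L$, where

$$L=2v_0^T(\bar v_2-\bar v_1)+tD\xi_0.$$

Write $v_j=\Gamma_iz_j$ for $x_j\in\Pi_i$. Then $L$ is a centered quadratic form in $(z_0,\sqrt{n_1}\bar z_1,\sqrt{n_2}\bar z_2)$, whose components are independent, standardized and uniformly sub-Gaussian. Its variance is $\sigma_2^2$. Its matrix $A$ satisfies $\|A\|_F\asymp\sigma_2$ and $\|A\|=O(\sigma_2/\sqrt r)$, and only the $z_0$ block has nonzero diagonal entries. We claim that

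$$\log P(L/\sigma_2\le y)=\log\Phi(y)+o(h^2)\quad\text{for }y=O(h).\tag{16}$$

For Gaussian populations this is Lemma 4. For $h=1$ it follows from the central limit theorem of Jiang (1996, Sect. 5). By that theorem, a quadratic form in independent standardized variables with uniformly integrable fourth powers is asymptotically normal if $\|A\|/\|A\|_F\to0$ and $\operatorname{Var}(z_k^2)\ge c$ whenever $A_{kk}\ne0$.

Up to the probability of a negligible event, $e(2)$ lies between the two values $P\{L/\sigma_2\le-\beta_2\pm2\varepsilon(\beta_2+h)\}$. If $\beta_2=O(h)$, apply (16) and let $\varepsilon\to0$. If $\beta_2/h\to\infty$, then $s\sim m$ and $L=O_h(h\sigma_2)=o_h(m)$, so misclassification is negligible. □

### 5.5 Proof of Theorem 2

Take the level $h=\max(1,\rho)$, and note that $|\log\Phi(-\rho/2)|\asymp h^2$. Move the origin to $(n_1\mu_1+n_2\mu_2)/N$, so that $\|\mu_i\|^2\le\Delta$. The training matrix is

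$$X=(x_1,\dots,x_N)=\mu\ell^T+X_c,$$

where $X_c=(v_1,\dots,v_N)$ and $\ell$ has entries $-n_2/N$ on $I_1$ and $n_1/N$ on $I_2$. Thus $\|\ell\|^2=n$. The distances from $x_0$ are functions of $X$, $Y=X^Tx_0$ and $Q=\|x_0\|^2$. We prove the bound for every randomized rule based on $(X,Y,Q)$.

The assumptions give $N=o(r)$, $\Delta\le h\sqrt{W/n}$, $n\lambda\Delta=o(W)$ and $NF=o(h^2W)$. Also $F=o(W)$, so $W_{ii'}\sim W$.

*Step 1: the training data.* Let $G_i=X^T\Sigma_iX$. We show that

$$\|G_i-WI\|=o_P(W),\qquad\|X^T\mu\|=\sqrt n\Delta+o_P(h\sqrt W),\qquad\|G_2-G_1\|_F=o_P(hW).\tag{17}$$

For a unit vector $u$, the variable $u^TX_c^T\Sigma_iX_cu$ is a Gaussian quadratic form with mean between $W_{i1}$ and $W_{i2}$. Its matrix has Frobenius norm at most $\lambda\sqrt W$ and operator norm at most $\lambda^2$. Apply (10) with $p=N$ on a $1/4$-net of the sphere having at most $9^N$ points. This gives

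$$\|X_c^T\Sigma_iX_c-WI\|=o(W)+O_P(\lambda\sqrt{NW}+N\lambda^2)=o_P(W).$$

Since $\|\Sigma_i^{1/2}\mu\ell^T\|^2\le n\lambda\Delta=o(W)$, the first claim follows. The second follows from

$$E\|X_c^T\mu\|^2\le N\lambda\Delta\le hWN/\sqrt{nr}=o(h^2W).$$

For the third, put $\Xi=\Sigma_2-\Sigma_1$ and expand $X^T\Xi X$. Its terms satisfy

$$\begin{gathered}\|\ell\mu^T\Xi\mu\ell^T\|_F\le n\lambda\Delta=o(W),\qquad E\|\ell\mu^T\Xi X_c\|_F^2\le nN\lambda\Delta F=o(h^2W^2),\\ E\|X_c^T\Xi X_c\|_F^2\le NFW+2N^2\lambda^2F=o(h^2W^2).\end{gathered}$$

This proves (17). On a set of training samples with probability tending to one, (17) therefore holds with deterministic remainders. Fix any sequence of matrices $X$ from these sets.

*Step 2: comparison with Gaussian laws.* Let $P_i$ be the law of $(Y,Q)$ when $x_0\in\Pi_i$, and define

$$P_i'=\mathcal N(X^T\mu_i,G_i)\otimes\mathcal N(\tau_i,2W),\qquad P_i''=\mathcal N(X^T\mu_i,G_1)\otimes\mathcal N(\tau_i,2W).$$

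Write $P\succeq P'$ if, for every $\varepsilon>0$, the set where $dP/dP'<e^{-\varepsilon h^2}$ is negligible under $P'$. We show that $P_i\succeq P_i'$ and $P_i'\succeq P_i''$.

Write $x_0=\mu_i+\Sigma_i^{1/2}z$, and let $J$ project onto the $N$-dimensional column space of $\Sigma_i^{1/2}X$. Observing $Y$ is equivalent to observing $Jz$. Given $Y$, the vector $x_0$ is Gaussian with mean $u=\mu_i+\Sigma_i^{1/2}Jz$ and covariance matrix $\Sigma'=\Sigma_i^{1/2}(I-J)\Sigma_i^{1/2}$. Note that $\|\Sigma'\|\le\lambda$ and $\|\Sigma'-\Sigma_i\|_F\le\sqrt N\lambda=o(\sqrt W)$. By (10),

$$E(Q\mid Y)-\tau_i=O_h(\Delta+h\sqrt{\lambda\Delta}+h\sqrt N\lambda+h^2\lambda)=o_h(h\sqrt W).$$

Since $E(Q\mid Y)=\|u\|^2+\operatorname{tr}\Sigma'$, we get $\lambda\|u\|^2=O_h(N\lambda^2+h\lambda\sqrt W)=o_h(W)$. Hence

$$\operatorname{Var}(Q\mid Y)=2\|\Sigma'\|_F^2+4u^T\Sigma'u=2W+o_h(W).$$

Outside a negligible set of values of $Y$, Lemma 4 applies to the standardized conditional law of $Q$. Its density is then $e^{o(h^2)}$ times that of $\mathcal N(\tau_i,2W)$, uniformly on $|Q-\tau_i|\le Mh\sqrt{2W}$. Under $P_i'$, the complement of this interval has probability at most $2e^{-M^2h^2/2}$. As $M$ is arbitrary and $Y$ has the same law under $P_i$ and $P_i'$, we have $P_i\succeq P_i'$.

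Clearly $P_1'=P_1''$. Let $B=G_1^{-1/2}G_2G_1^{-1/2}-I$. By (17), $\|B\|\to0$ and $\|B\|_F=o(h)$. Under $P_2''$, the variable $\log(dP_2'/dP_2'')$ has the form

$$\tfrac12z^T\{I-(I+B)^{-1}\}z-\tfrac12\log\det(I+B)$$

with $z$ standard Gaussian. Its mean is $O(\|B\|_F^2)$, and its centered part is $O_h(h\|B\|_F+h^2\|B\|)$. It is therefore $o_h(h^2)$, so $P_2'\succeq P_2''$.

*Step 3: the error.* The Gaussian laws $P_1''$ and $P_2''$ have a common covariance matrix. By (17), their squared Mahalanobis distance is

$$\mu^TXG_1^{-1}X^T\mu+D^2/(2W)=\rho^2+o(h^2).$$

Every test between them has average error at least $\Phi(-\rho/2+o(h))$. By Step 2, every test between $P_1$ and $P_2$ has average error at least

$$e^{-2\varepsilon h^2}\Phi(-\rho/2+o(h))-\pi_d,\qquad\text{where }\pi_d^{1/h^2}\to0.$$

The sequence of matrices was arbitrary, so this bound is uniform on the sets from Step 1. Integrate over $X$, take logarithms and let $\varepsilon\to0$. □

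### 5.6 Proof of Theorem 3

Take $h=1$ for part 1 and $h=\max(1,\rho_0)$ for part 2. In both cases $h=O(\rho)$. Put

$$\gamma_1=\max(n\Delta,n^{1/3}|D|),\qquad\gamma=\min(\gamma_1,\tau/\log N).$$

Then $\gamma_1\ge n^{1/3}\rho\sqrt{W/2}$, and (4) gives $h\sqrt{nW}=o(\tau/\log N)$. Thus $n^{1/4}h\sqrt W=o(\gamma)$, and (C-ii) holds.

We have the identities

$$\hat\Delta-\Delta=2\mu^T(\bar v_2-\bar v_1)+U_1(g)+U_2(g)-2\bar v_1^T\bar v_2,\qquad\hat\tau_i-\tau_i=\bar\xi_i-U_i(g).$$

By (11), $n(\hat\Delta-\Delta)=O_h(h\sqrt W+h\sqrt{\lambda\gamma_1})=o_h(\gamma_1)$, since $h^2\lambda=o(\gamma_1)$. Likewise, $n^{1/3}(\hat\tau_i-\tau_i)=o_h(\gamma_1)$ and $\hat\tau_i-\tau_i=o_h(\tau)$. Hence $\hat\gamma$ tracks $\gamma$. By passing to subsequences, it suffices to treat three cases.

*(a) $\gamma=\gamma_1$.* Here $(\Delta+|D|)/\gamma\le2n^{-1/3}$, so (C-i) holds. Also $\nu=\max(\rho_1,\sqrt2n^{-1/6}\rho_2)$. By (7),

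$$4\beta_0^2\ge\rho^2-(\nu-\rho_1)^2\ge(1-2n^{-1/3})\rho^2.$$

Both assertions follow from Theorem 1, along further subsequences on which $\beta_i/h$ has a finite or infinite limit.

*(b) $\gamma<\gamma_1$ and $\Delta+|D|=o(\gamma)$.* Again (C-i) holds. Now $\nu/h\to\infty$, and eventually $\nu\le\max(\rho_1,\rho_2)$. Whether $\rho_1\ge\nu$ or $\rho_2\ge\nu$, (7) gives $2\beta_0\ge\nu/\sqrt2$. By Theorem 1, misclassification is negligible, which implies both assertions.

*(c) $\gamma<\gamma_1$ and $\Delta+|D|\ge c\gamma$.* Here $th\omega=O(h\log N/\sqrt r)\to0$. By Lemmas 1 and 2, outside a negligible event, we have for $x_0\in\Pi_i$ that

$$\frac{(-1)^i\Delta_\circ\hat y_{BC}(x_0)}\psi=\frac{\kappa_{11}+\kappa_{22}-2\kappa_{12}}\psi+o(1).$$

The first term on the right equals $(1-e^{-|D|/\hat\gamma})^2+2e^{-|D|/\hat\gamma}(1-e^{-\Delta/\hat\gamma})$, which is bounded away from zero. So misclassification is again negligible. □

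### 5.7 Proofs of Theorem 4 and Corollary 1

The BC-GSVM with $\hat\gamma$ is distance-based, so $\bar e\ge\bar e_{\rm opt}$. Along subsequences with $\liminf\rho>0$, Theorem 4 follows from Theorem 2 and from Theorem 3 with $\rho_0=\rho$. If $\rho\to0$, Theorem 2 gives $\bar e_{\rm opt}\to1/2$. Reversing the decisions of the classifier shows that $\bar e\le1-\bar e_{\rm opt}$, so $\bar e\to1/2$ as well. This proves Theorem 4.

Theorem 3 applies to every sequence of pairs in $\Theta$, which gives the upper bound in Corollary 1. For the lower bound, take $\Sigma_1=\Sigma_2=I$, $\Delta=\rho_0\sqrt{d/n}$ and $n_1\mu_1+n_2\mu_2=0$. This pair and its images under the orthogonal group belong to $\Theta$ for large $d$.

Given any classifier, apply it after transforming all observations by one independent Haar orthogonal matrix. The error of the new rule at the chosen pair is at most the maximal error of the original rule over $\Theta$. Its decision probability is orthogonally invariant. It therefore depends only on the Gram matrix of $x_0,\dots,x_N$, and hence only on $(X,Y,Q)$. The bound proved in Sect. 5.5 applies to it. □

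### 5.8 Proofs of Propositions 1 to 3

For Proposition 1, take $h=\max(1,\rho)$. Then $h^2W=O(D^2)$, and (C-i) and (C-ii) hold. Since $F=o(D^2)$, $W_{ii'}\sim W$ and $V_i\sim2W$, we have $\beta_i\sim\beta_0\le\rho/2$. By Theorems 1 and 4, efficiency is equivalent to $2\beta_0/\rho\to1$. By (7) and $\rho_1\asymp\rho_2$, this is equivalent to $\nu/\rho_1=\gamma/(n\Delta)\to1$.

In Proposition 2, $\rho\to\infty$, so Theorem 3 gives the claim for $\hat\gamma$. By (10), $\hat\gamma_{\rm med}\ge cd$ with probability tending to one. By (11), $\|\bar x_1-\bar x_2\|^2$ has exact order $d/n$ in probability, while $|\hat\tau_1-\hat\tau_2|=o_P(d/n)$.

Proposition 5 of Nakayama et al. (2020) is the deterministic statement that the minimizer $\gamma_0$ of their criterion satisfies $\Delta/\gamma_0\to0$ whenever $|D|/\Delta\to0$. Their $\hat\gamma_0$ minimizes that criterion with $\|\bar x_1-\bar x_2\|^2$ and $|\hat\tau_1-\hat\tau_2|$ in place of $\Delta$ and $|D|$. Thus both scales exceed $\gamma=d/n$ with probability tending to one.

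For this $\gamma$ and $h=1$, (C-i) and the second case of (C-ii) hold. Moreover, $t(D^2+F+|D|\sqrt W)=o(\sqrt{d/n})$. Lemmas 1 to 3 are uniform in $t'\le2t$. At either scale, a positive multiple of $\hat y_{BC}(x_0)$ therefore equals

$$2v_0^T(\bar v_2-\bar v_1)+o_P(\sqrt{d/n}).$$

As in (16), the leading term is asymptotically normal with mean zero and variance of order $d/n$. Hence $e(i)\to1/2$.

For Proposition 3, take $h=\max(1,\rho)$. Then $\gamma_1=O(h\sqrt{nW})=o(\tau/\log N)$, so case (a) of Sect. 5.6 applies. If $n_1=n_2$, then $\hat\delta=\{U_2(k)-U_1(k)\}/n_1$. In the notation of Lemma 3, $\Omega=O(h\sqrt W)$, and uniformly in $t'\le2t$,

$$\hat\delta/(t'\kappa_{22})=O_h(\Omega/n)=o_h(s).$$

By Lemma 1, the proofs of Theorems 1 and 3 then apply to $\hat y$.

If $n_1<n_2$, note that $\psi=o_P(N^{-2})$ at $\hat\gamma$. The quantities $T$ and $U_i(k)$, and the remainder in Lemma 1, are $O_P(\psi)$. Therefore

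$$\Delta_\circ\hat y(x_0)=\frac{n_2-n_1}{n_1n_2}+o_P(N^{-2}).$$

The first term is at least $4/N^2$, so $e(1)\to1$. □
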